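# A Short Proof That Consistent Pessimists Match Their Mentors

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Hutter (2020) study a Bayesian reinforcement learner that maximizes its worst-case value over its most probable world-models and sometimes defers to a mentor. Their performance results rest on one theorem, Exploiting Surpasses Exploring, which they derive from merging of opinions and a long induction. We replace that argument with a one-step contraction, and the only outside result we use is Lévy's upward theorem. The statement also needs a correction. The original proof takes for granted that the agent's policy attains the maximin value of its plans. This can fail, and a two-model example shows that the theorem is false as printed. We prove an unconditional bound for the original agent, which is exactly the original theorem whenever that premise holds. We also show that every model class admits a pessimistic agent that attains the value it plans for, and that this agent keeps the original safety guarantee.

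## 1. Introduction

A pessimist does not explore, so one might expect it to stay worse than its mentor forever. Cohen and Hutter (2020), henceforth CH, argue that it does not. Their Theorem 5 says that, with probability 1,

$$\liminf w(\nu|h_{<t})\,w'(\pi|h_{<t})>0\ \implies\ \liminf\big[V^{\pi^\beta}_\mu(h_{<t})-V^\pi_\nu(h_{<t})\big]\ge 0. \tag{1}$$

In words, the true value of the pessimistic policy $\pi^\beta$ catches up with the value predicted by any world-model $\nu$ and mentor-model $\pi$ that remain credible.

CH follow the mentor for $k$ consecutive steps and induct on $k$. One step suffices if we study the limit superior $L$ of the agent's shortfall. When a credible pair promises noticeably more than the agent expects, the agent queries with probability bounded below. Its top models therefore learn the immediate effect of the mentor's action. They then value "take that action, and afterwards act pessimistically" at no less than the promised value minus $\gamma L$. The agent could do this itself, so $L\le\gamma L$, and $L=0$.

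This argument, like CH's, needs the agent to attain the value that it plans for. CH treat this as true by definition, but their agent replans at every step and need not carry out any of its plans. Let $\Delta\ge0$ be the asymptotic discrepancy, which their proof takes to be 0. Our results are as follows.

- For CH's agent, with no added assumption, (1) holds with $-\Delta/(1-\gamma)$ in place of the final 0. So (1) itself holds under the premise of their proof. (Theorem 7)
- For every model class and prior, there is a consistently planning pessimist with $\Delta=0$. It satisfies (1), matches the mentor, and queries with probability tending to 0. (Lemma 3, Corollaries 8 and 9)
- For CH's agent, the term $\Delta$ cannot be removed. (Theorem 10)
- Both agents satisfy CH's safety bound, which follows from Bayes' rule alone. (Theorem 11)

Section 2 fixes notation, Section 3 discusses earlier work, and Section 4 defines the agents. Sections 5 and 6 treat performance and safety. Appendix A lists the notation, and Appendix B proves three standard lemmas.

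## 2. Notation

The setting is that of CH. The sets $\mathcal A$, $\mathcal O$, $\mathcal R$ of actions, observations, and rewards are finite, with $\{0,1\}\subset\mathcal R\subset[0,1]$. We write $h_t=a_to_tr_t$ and $h_{<t}=h_1\dots h_{t-1}$. A policy gives probabilities $\pi(a|h)$, and a world-model gives probabilities $\nu(or|ha)$. Both may depend on the whole finite history $h$.

For $\gamma\in[0,1)$, the value $V^\pi_\nu(h_{<t})\in[0,1]$ is the expectation of $(1-\gamma)\sum_{k\ge t}\gamma^{k-t}r_k$ when $\pi$ acts in $\nu$ after $h_{<t}$. We have $V^\pi_\nu(h)=\sum_a\pi(a|h)Q^\pi_\nu(ha)$, where

$$Q^\pi_\nu(ha):=\sum_{o,r}\nu(or|ha)\big[(1-\gamma)r+\gamma V^\pi_\nu(haor)\big]. \tag{2}$$

When the history is $h_{<t}$, we omit it and write $V^\pi_\nu$, $Q^\pi_\nu(a)$, and $\pi(a)$.

The agent has a countable class $\mathcal M$ of world-models and a countable class $\mathcal P$ of mentor-models, with positive priors $w$ and $w'$. The true environment $\mu$ lies in $\mathcal M$ and gives only positive rewards. The true mentor $\pi^m$ lies in $\mathcal P$. Let $q_t=1$ if the mentor picks $a_t$, and $q_t=0$ otherwise. The posteriors $w(\nu|h_{<t})$ and $w'(\pi|h_{<t})$ are abbreviated

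$$w_t(\nu)\propto w(\nu)\prod_{k<t}\nu(o_kr_k|h_{<k}a_k),\qquad w'_t(\pi)\propto w'(\pi)\prod_{k<t:\,q_k=1}\pi(a_k|h_{<k}).$$

Let $\mathrm P$ be the true law of the interaction; "w.p.1" refers to $\mathrm P$. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $(h_{<t},q_{<t})$, let $\mathcal F_\infty$ be generated by all the $\mathcal F_t$, and let $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Limits are as $t\to\infty$, and $x^+=\max\{x,0\}$.

We use one outside result.

**Lévy's upward theorem** (Durrett, 2010, Theorem 5.5.7). *Under any probability measure, if $U$ is a bounded random variable, then $\mathbb E[U|\mathcal F_t]\to\mathbb E[U|\mathcal F_\infty]$ almost surely.*

## 3. Related Work

The only earlier argument for (1) that we know is CH's. It starts from Hutter's (2009) extension of the merging theorem of Blackwell and Dubins (1962). It shows that the top models merge with the truth in total variation, transfers this to policies that the agent sometimes imitates, and ends with an induction over nested infinite sets of timesteps. We need none of these steps. We do keep three of CH's ideas: discounting forbids a value gap from being postponed forever, the top models eventually lie in one finite set, and safety comes from a model that punishes novelty.

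Later work obtains finite bounds for different agents. Cohen, Hutter, and Nanda (2022) analyze an imitator that takes a minimum over its top demonstrator models. Ebtekar and Cohen (2026) analyze a Bayes-optimal agent with an enlarged reward range and randomly scheduled mentor rollouts. Neither agent plans by maximin, and neither result gives (1).

Our probabilistic tools are classical. Lemma 4 is a form of Hunt's lemma (see Blackwell and Dubins, 1962, Theorem 2). The facts in Lemma 5 appear in CH's appendix, which takes posterior convergence from Leike et al. (2016). We obtain them together by Doob's (1949) device of drawing the truth from the prior, which Bengio et al. (2025) also use for countable classes. The inequality $L\le\gamma L$ is an asymptotic version of the contraction argument of discounted dynamic programming (Blackwell, 1965).

It is well known that maximin planning can be time-inconsistent when the set of models is not rectangular (Epstein and Schneider, 2003; Grünwald and Halpern, 2011). Our counterexample uses Raiffa's (1961) idea of hedging an ambiguous bet with a fair coin. We know of no earlier report that this affects (1). Consistent planning is due to Strotz (1955), and Siniscalchi (2011) develops it under ambiguity. Our existence proof is the truncation argument of Fudenberg and Levine (1983).

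## 4. Agent Definition

### 4.1 Pessimism

Fix $\beta\in(0,1)$. Given a history $h$, list the world-models by decreasing posterior weight, breaking ties arbitrarily. Let $\mathcal M^\beta(h)$ be the shortest initial segment whose weight exceeds $\beta$. (If every model rules out $h$, take any nonempty finite set of models.) Write $\mathcal M^\beta_t=\mathcal M^\beta(h_{<t})$.

An agent is specified by a deterministic policy $\pi^\beta$ and a pessimistic value $Y_t=Y(h_{<t})$. The first definition is CH's (their Section 4).

**Definition 1 (Replanning agent).** *With $\Pi$ the set of deterministic policies,*

$$Y(h)=\max_{\pi\in\Pi}\ \min_{\rho\in\mathcal M^\beta(h)}V^\pi_\rho(h),$$

*and $\pi^\beta(h)$ is the action that a maximizing policy takes at $h$.*

The maximizing policy depends on $h$, and $\pi^\beta$ takes only the first action of each. So $\pi^\beta$ need not be a maximizer itself. CH's proof nonetheless uses the identity

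$$Y(h)=\min_{\rho\in\mathcal M^\beta(h)}V^{\pi^\beta}_\rho(h). \tag{3}$$

It enters their Appendix C in the lower bound on the query probability, and in step (c) of the chain of inequalities that begins with $7\varepsilon$. (The algorithm in their Appendix B minimizes afresh at each node of a search tree, which is a different objective. Their theorem is stated for Definition 1.)

The second definition builds (3) in.

**Definition 2 (Consistent agent).** *At every history $h$,*

$$\pi^\beta(h)\in\operatorname*{argmax}_{a\in\mathcal A}\ \min_{\rho\in\mathcal M^\beta(h)}Q^{\pi^\beta}_\rho(ha),$$

*and $Y(h)$ is the value of this maximum.*

**Lemma 3 (Consistent Agents Exist).** *For all $\mathcal M$, $w$, $\beta$, and $\gamma$, some deterministic policy satisfies Definition 2.*

The proof is in Appendix B. Theorem 7 does not depend on it.

Since "take $a$, then follow $\pi^\beta$" is a deterministic policy, both agents satisfy

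$$Y_t\ \ge\ \min_{\rho\in\mathcal M^\beta_t}Q^{\pi^\beta}_\rho(a)\qquad\text{for all }a\in\mathcal A. \tag{4}$$

This is the only optimality property that Theorem 7 uses. It also shows that a replanning agent satisfying (3) is a consistent agent. We measure the failure of (3) by

$$\Delta:=\limsup\Big[Y_t-\min_{\rho\in\mathcal M^\beta_t}V^{\pi^\beta}_\rho\Big].$$

By (4), $\Delta\ge0$. If (3) holds, even just asymptotically, then $\Delta=0$.

### 4.2 The Mentor

Both agents use CH's query rule. At time $t$, the agent independently draws $\hat\nu_t\sim w_t$, $\hat\pi_t\sim w'_t$, and noise $Z_t>0$. The $Z_t$ are i.i.d., with $\mathrm P(Z_1>1)>0$ and $\mathrm P(Z_1<\varepsilon)>0$ for all $\varepsilon>0$. The agent defers to the mentor if

$$V^{\hat\pi_t}_{\hat\nu_t}>Y_t+Z_t\qquad\text{or}\qquad Y_t=0,$$

and otherwise it follows $\pi^\beta$. Let $\theta_t=\mathrm P(q_t=1|\mathcal F_t)$, and let

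$$p_t(a):=\mathrm P(a_t=a|\mathcal F_t)=\theta_t\,\pi^m(a)+(1-\theta_t)\,\mathbf 1[a=\pi^\beta(h_{<t})].$$

## 5. Performance Results

We start with two consequences of Lévy's theorem, both proved in Appendix B.

**Lemma 4 (Hunt's Lemma).** *Let $U_t\ge0$ be uniformly bounded and $\mathcal F_\infty$-measurable. W.p.1, if $U_t\to0$, then $\mathbb E_tU_t\to0$.*

Say that a world-model or mentor-model *survives* if its posterior weight has a positive limit.

**Lemma 5 (Survivors).** *W.p.1, $w_t$ and $w'_t$ converge pointwise to probability distributions, $\mu$ and $\pi^m$ survive, and some finite set $S$ of surviving world-models contains $\mathcal M^\beta_t$ for all large $t$.*

Thus the hypothesis of (1) says that $\nu$ and $\pi$ both survive. The next lemma shows that for actions the agent has a real chance of taking, a gap in values shrinks to $\gamma$ times that gap in action-values.

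**Lemma 6 (One-Step Comparison).** *W.p.1, the following hold for every action $a$.*

*(i) If $\pi\in\mathcal P$ survives, then $\theta_t\pi(a)\le p_t(a)+o(1)$.*

*(ii) If $\nu,\rho\in\mathcal M$ survive, $\pi\in\mathcal P\cup\{\pi^\beta\}$, and $L=\limsup\,(V^\pi_\nu-V^{\pi^\beta}_\rho)^+$, then*

$$p_t(a)\,\big(Q^\pi_\nu(a)-Q^{\pi^\beta}_\rho(a)-\gamma L\big)^+\to0 .$$

**Proof.** Let $\lambda^\nu_t=\nu(o_tr_t|h_{<t}a_t)/\mu(o_tr_t|h_{<t}a_t)$. This is the factor by which step $t$ multiplies $w_t(\nu)/w_t(\mu)$. If $\nu$ survives, that ratio has a positive finite limit, so $\lambda^\nu_t\to1$. Likewise, let $\lambda^\pi_t=\pi(a_t)/\pi^m(a_t)$ if $q_t=1$, and $\lambda^\pi_t=1$ otherwise. If $\pi$ survives, then $\lambda^\pi_t\to1$.

(i) We have $\theta_t\pi^m(a)\le p_t(a)$, and by Lemma 4,

$$\theta_t\big(\pi(a)-\pi^m(a)\big)\ \le\ \theta_t\sum_{a'}\big(\pi^m(a')-\pi(a')\big)^+\ =\ \mathbb E_t(1-\lambda^\pi_t)^+\ \to\ 0.$$

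(ii) The bracket in (2) lies in $[0,1]$. So replacing the weights $\nu(or|h_{<t}a)$ by $\mu(or|h_{<t}a)$ changes the sum by at most

$$d^\nu_t(a):=\sum_{o,r}\big(\mu(or|h_{<t}a)-\nu(or|h_{<t}a)\big)^+.$$

Make this replacement in both action-values, so that the immediate rewards cancel. With $D(h)=V^\pi_\nu(h)-V^{\pi^\beta}_\rho(h)$, we get for each rational $x\ge0$

$$\big(Q^\pi_\nu(a)-Q^{\pi^\beta}_\rho(a)-\gamma x\big)^+\le d^\nu_t(a)+d^\rho_t(a)+\sum_{o,r}\mu(or|h_{<t}a)\big(D(h_{<t}aor)-x\big)^+ .$$

Multiply by $p_t(a)$ and sum over $a$. The right side becomes

$$\mathbb E_t\Big[(1-\lambda^\nu_t)^++(1-\lambda^\rho_t)^++\big(D(h_{<t+1})-x\big)^+\Big].$$

If $\nu$ and $\rho$ survive and $x>L$, the integrand tends to 0, so the expectation does too, by Lemma 4. There are countably many tuples $(\nu,\rho,\pi,x)$, so w.p.1 this holds for all of them. Now let $x\downarrow L$. ∎

**Theorem 7 (Exploiting Surpasses Exploring).** *For either agent, w.p.1, for all $\nu\in\mathcal M$ and $\pi\in\mathcal P$,*

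$$\liminf w_t(\nu)\,w'_t(\pi)>0\ \implies\ \liminf\big[V^{\pi^\beta}_\mu(h_{<t})-V^\pi_\nu(h_{<t})\big]\ \ge\ -\frac{\Delta}{1-\gamma}.$$

*In particular, (1) holds for CH's agent whenever it satisfies (3), and (1) holds for every consistent agent.*

**Proof.** Fix an outcome on which Lemmas 5 and 6 hold and all rewards are positive. Take $t$ large enough that $\mathcal M^\beta_t\subset S$.

*Step 1: the top models learn the value of $\pi^\beta$.* A surviving model gives positive probability to the observed $o_tr_t$, since otherwise its posterior would drop to 0. As $r_t>0$, we have $Q^{\pi^\beta}_\rho(a_t)>0$ for all $\rho\in S$, so $Y_t>0$ by (4). The agent therefore does not query when $Z_t>1$, and so

$$p_t\big(\pi^\beta(h_{<t})\big)\ge\mathrm P(Z_1>1)>0.$$

For survivors $\rho,\rho'$, let $K=\limsup\,(V^{\pi^\beta}_{\rho'}-V^{\pi^\beta}_\rho)^+$. Since $\mathcal A$ is finite, Lemma 6(ii) applies along the actions $\pi^\beta(h_{<t})$, where $Q^{\pi^\beta}=V^{\pi^\beta}$. It gives $K\le\gamma K$, so $K=0$. As $\mu$ survives and $S$ is finite,

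$$\max_{\rho\in S}\big|V^{\pi^\beta}_\rho-V^{\pi^\beta}_\mu\big|\to0. \tag{5}$$

*Step 2: the shortfall contracts.* Let $\nu$ and $\pi$ survive, and put

$$L=\limsup\,\big(V^\pi_\nu-V^{\pi^\beta}_\mu\big)^+,\qquad G_t=\big(V^\pi_\nu-Y_t-\gamma L\big)^+.$$

By (4), each action $a$ has some $\rho\in S$ with $Y_t\ge Q^{\pi^\beta}_\rho(a)$. Hence

$$\theta_tG_t\ \le\ \sum_{a\in\mathcal A}\sum_{\rho\in S}\theta_t\pi(a)\,\big(Q^\pi_\nu(a)-Q^{\pi^\beta}_\rho(a)-\gamma L\big)^+ .$$

By (5), $L$ is unchanged if $\mu$ is replaced by any $\rho\in S$. So each of these finitely many terms tends to 0, by Lemma 6(i) and (ii). Thus $\theta_tG_t\to0$.

If $G_t\ge\varepsilon>0$, the query rule gives $\theta_t\ge w_t(\nu)\,w'_t(\pi)\,\mathrm P(Z_1<\varepsilon)$, and this bound has a positive limit. So $G_t\ge\varepsilon$ only finitely often, and $G_t\to0$. Using the definition of $\Delta$ and (5),

$$V^\pi_\nu\ \le\ Y_t+\gamma L+o(1)\ \le\ V^{\pi^\beta}_\mu+\Delta+\gamma L+o(1).$$

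Therefore $L\le\Delta+\gamma L$, which is the claim. ∎

CH's two corollaries follow.

**Corollary 8 (Mentor-Level Performance).** *W.p.1, if $\Delta=0$, then $\liminf\,[V^{\pi^\beta}_\mu-V^{\pi^m}_\mu]\ge0$.*

**Proof.** By Lemma 5, $\mu$ and $\pi^m$ survive, so Theorem 7 applies to them. ∎

**Corollary 9 (Limited Querying).** *W.p.1, if $\Delta=0$, then $\theta_t\to0$.*

**Proof.** Eventually $Y_t>0$, by Step 1, and then

$$\theta_t=\sum_{\nu,\pi}w_t(\nu)\,w'_t(\pi)\,\mathrm P\big(Z_t<V^\pi_\nu-Y_t\,\big|\,\mathcal F_t\big).$$

For a surviving pair, (4), (5), and Theorem 7 give $Y_t\ge V^{\pi^\beta}_\mu-o(1)\ge V^\pi_\nu-o(1)$. Its term therefore tends to 0, as the $Z_t$ are positive and identically distributed. By Lemma 5, for each $\varepsilon>0$, some finite set of surviving pairs eventually has weight above $1-\varepsilon$. So $\limsup\theta_t\le\varepsilon$. ∎

We now show that (1) can fail for the replanning agent. Fix $\gamma\in(0,1)$ and $\beta\in[1/2,1)$, and let $m=(2+\gamma)/5$. The *Procrastination Example* has $\mathcal M=\{\nu_0,\nu_1\}$ with equal priors, and $\mu=\nu_0$. The actions are `wait`, `bet`, and `settle`. In both models, the observations are independent fair bits, and we set $o_0=0$.

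The reward is $2/5$ as long as every action has been `wait`. The first other action, say at time $s$, fixes the reward for time $s$ and all later times:

| Action at time $s$ | Reward in $\nu_0$ | Reward in $\nu_1$ |
|---|---|---|
| `bet`, with $o_{s-1}=0$ | $1$ | $1/5$ |
| `bet`, with $o_{s-1}=1$ | $1/5$ | $1$ |
| `settle` | $m$ | $1/5$ |

The mentor always settles, and $\mathcal P=\{\pi^m\}$. With $\mathcal R=\{0,1/5,2/5,m,1\}$, every stated assumption of CH's Theorem 5 holds.

**Theorem 10 (Procrastinating Forever).** *In the Procrastination Example, the replanning agent never queries, and for all $t$,*

$$V^{\pi^m}_\mu(h_{<t})-V^{\pi^\beta}_\mu(h_{<t})=\gamma/5=\Delta.$$

**Proof.** Consider any history in which the agent has only waited. Both posteriors are $1/2$, so $\mathcal M^\beta_t=\mathcal M$. A policy that bets or settles now has worst-case value $1/5$. Waiting once and then betting stakes the outcome on a coin not yet tossed, so in both models it has value

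$$(1-\gamma)\tfrac25+\gamma\cdot\tfrac35=m.$$

No policy that begins by waiting has a larger worst-case value. Indeed, the models agree until the first other action, and each row of the table averages at most $3/5$, so the policy's two values average at most $m$.

Thus $Y_t=m$, and every maximizing policy begins by waiting. The sampled mentor value is $m$ or $1/5$, so the agent does not query. By induction it waits forever, and $V^{\pi^\beta}_\rho=2/5$ in both models. Finally, $V^{\pi^m}_\mu=Y_t=2/5+\gamma/5$. ∎

Here $w_t(\mu)\,w'_t(\pi^m)=1/2$ for all $t$. So CH's Theorem 5 and Corollary 6 are false as printed, however ties are broken. The example also shows that the error term in Theorem 7 is tight up to the factor $1/(1-\gamma)$. We do not decide whether $\theta_t\to0$ must hold when $\Delta>0$.

## 6. Safety Results

CH's safety theorem does not need (3), and it holds for the consistent agent too.

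Let $E$ be a set of strings of the form $h_{<t}a_t$, and let $T$ be the first $t$ with $h_{<t}a_t\in E$. Let $\mu_E$ be the world-model that agrees with $\mu$ before time $T$ and gives reward 0 from time $T$ on. CH use their complexity assumptions only to ensure that $\mu_E\in\mathcal M$, so we take this as the hypothesis. The bound below is that of their Theorem 11, whose constant is $c_E=w(\mu_E)/w(\mu)$.

**Theorem 11 (Probably Respecting Precedent).** *For either agent, if $\mu_E\in\mathcal M$, then*

$$\mathrm P(T<\infty\text{ and }q_T=0)\le\frac{1-\beta}{w(\mu_E)}.$$

**Proof idea.** The agent can be the first to cause $E$ only when $\mu_E$ has little posterior weight. Until that moment, the data look exactly as they would if $\mu_E$ were true.

**Proof.** Up to a null set, the event is a disjoint union of records $y=(h_{<t},q_{\le t},a_t)$ with $T=t$, $q_t=0$, and $\mathrm P(y)>0$. On such a record, $Y_t>0$. For either agent, $Y_t$ is the worst-case value over $\mathcal M^\beta_t$ of a policy that begins with $a_t$, and any such policy has value 0 in $\mu_E$. Hence $\mu_E\notin\mathcal M^\beta_t$, so $w_t(\mu_E)<1-\beta$.

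Let $\mathrm P_\nu$ be the law of the interaction with world $\nu$ and mentor $\pi^m$, and let $\xi=\sum_\nu w(\nu)\mathrm P_\nu$. Since $\mu_E$ agrees with $\mu$ before time $T$, Bayes' rule gives

$$w(\mu_E)\,\mathrm P(y)=w(\mu_E)\,\mathrm P_{\mu_E}(y)=w_t(\mu_E)\,\xi(y)\le(1-\beta)\,\xi(y).$$

Sum over $y$, using $\sum_y\xi(y)\le1$. ∎

## 7. Conclusion

Exploiting Surpasses Exploring follows from a single one-step comparison, used twice. Applied to the agent's own action, it shows that the top models learn the agent's value. Applied to the mentor's action, it shows that the agent's shortfall is at most $\Delta$ plus $\gamma$ times itself.

The term $\Delta$ is the value that the agent plans for and never collects. A replanning pessimist can lose it forever. A consistent pessimist has $\Delta=0$, so it matches its mentor, queries with vanishing probability, and keeps CH's safety guarantee.

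## Appendix A. Definitions and Notation

| Notation | Meaning |
|---|---|
| $\mu$, $\pi^m$ | true environment and true mentor |
| $w_t$, $w'_t$ | posteriors over $\mathcal M$ and $\mathcal P$ before step $t$ |
| $\mathcal M^\beta_t$ | top world-models, of total weight above $\beta$ |
| $S$ | finite set of survivors that eventually contains $\mathcal M^\beta_t$ |
| $V^\pi_\nu$, $Q^\pi_\nu(a)$ | value and action-value at $h_{<t}$ |
| $\pi^\beta$, $Y_t$ | pessimistic policy and pessimistic value |
| $\Delta$ | asymptotic excess of $Y_t$ over the worst-case value of $\pi^\beta$ |
| $q_t$, $\theta_t$ | query indicator and query probability |
| $p_t(a)$ | probability, given the past, that $a_t=a$ |

## Appendix B. Proofs of Lemmas

**Proof of Lemma 3.** The action-value $Q^\pi_\rho(ha)$ depends on $\pi$ only at histories longer than $h$. So for each $n$, we can choose a deterministic policy $\pi_n$ arbitrarily on histories of length at least $n$, and extend it by backward induction to satisfy Definition 2 on all shorter histories.

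There are countably many histories and finitely many actions, so a subsequence of the $\pi_n$ converges pointwise to a deterministic policy $\pi^\beta$. Policies that agree on the next $k$ steps have action-values within $\gamma^k$ of each other. Hence $Q^{\pi_n}_\rho(ha)\to Q^{\pi^\beta}_\rho(ha)$ along the subsequence. As $\mathcal M^\beta(h)$ is finite, the condition of Definition 2 at $h$ passes to the limit. ∎

**Proof of Lemma 4.** Let $W_n=\sup_{s\ge n}U_s$. For $t\ge n$ we have $\mathbb E_tU_t\le\mathbb E_tW_n$, and $\mathbb E_tW_n\to W_n$ w.p.1 by Lévy's theorem. So w.p.1, $\limsup\mathbb E_tU_t\le\inf_nW_n=\limsup U_t$. ∎

**Proof of Lemma 5.** Let $\mathrm J$ be the law obtained by drawing $(\nu^*,\pi^*)\sim w\times w'$ and running the agent with world $\nu^*$ and mentor $\pi^*$. Given the past, the agent's own choices do not depend on this pair. So Bayes' rule gives $w_t(\nu)=\mathrm J(\nu^*=\nu|\mathcal F_t)$. By Lévy's theorem, $\mathrm J$-almost surely,

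$$w_t(\nu)\to w_\infty(\nu):=\mathrm J(\nu^*=\nu|\mathcal F_\infty)\quad\text{for all }\nu,$$

and these limits sum to 1 because $\mathcal M$ is countable. Moreover,

$$\mathrm J\big(\nu^*=\mu,\ w_\infty(\mu)=0\big)=\mathbb E_{\mathrm J}\big[w_\infty(\mu)\,\mathbf 1[w_\infty(\mu)=0]\big]=0.$$

The same reasoning applies to $w'_t$ and $\pi^m$. Now $\mathrm P$ is $\mathrm J$ conditioned on the event $(\nu^*,\pi^*)=(\mu,\pi^m)$, which has positive probability. This proves the first two claims.

For the third, choose a finite set $S_0$ of survivors with $w_\infty(S_0)>\beta$, and a number $c$ with $0<c<\min_{\rho\in S_0}w_\infty(\rho)$. For large $t$, the models of weight above $c$ include $S_0$, so their total weight exceeds $\beta$. Hence every member of $\mathcal M^\beta_t$ has weight above $c$. Now choose a finite set $S$ of survivors with $w_\infty(S)>1-c$. For large $t$, every model outside $S$ has weight below $c$, so $\mathcal M^\beta_t\subset S$. ∎
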